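# A Critical Block Size for Learning Minimal Allocation Rules Without the Propensity Score Under Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Chen, Yu and Kang estimate the smallest fraction of households in a block that must be treated to reach a target outcome. Their excess risk bound contains a product of two nuisance errors. We determine when this term can be removed. We consider $N$ blocks of $n$ households, a monotone response, and two-sided bounds on the covariate density and the propensity score. At each target in a given set, the optimal rule is $\beta$-Hölder in $d$ covariates and bounded away from 0 and 1. Nothing else is known about the nuisance functions.

For fixed $n$, no rule is uniformly consistent if the set has at most $n$ targets, while $n+1$ targets give the minimax rate $N^{-2\beta/(2\beta+d)}$. For an interval of targets and $n\log n/\log N\to\kappa<\infty$, the minimax exponent is $\min\{2\beta/(2\beta+d),\,(2\beta/d-\kappa)_+\}$. With a known propensity score it is $2\beta/(2\beta+d)$ for every such $\kappa$. For an interval of targets and $C\log N/\log\log N\le n\le N^{c}$, the minimax excess risk has exact order $\log\log N/(\sqrt n\log N)$.

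**Keywords:** Bernstein polynomial, Causal inference, Excess risk, Minimax lower bound, Optimal treatment rule

## 1 Introduction

### 1.1 Motivation: One Guarantee Used at Many Targets

Park et al. (2021) study the allocation of water and sanitation facilities to census blocks in Senegal. Their estimand, the optimal minimal allocation rule (OMAR), is the lowest treatment probability at which a block's expected outcome reaches a target $T$. Suppose block sizes are bounded and the OMAR has Besov smoothness $\beta$. They show that their direct, doubly robust rule has excess risk

$$O_P\big(N^{-\beta/(2\beta+d)}\big)+O_P(r_{e,N}\,r_{\mu,N}),\tag{1}$$

where $r_{e,N}$ and $r_{\mu,N}$ are the errors of the estimated propensity score and outcome regression.

The second term looks unavoidable, since a smooth decision rule can coexist with an arbitrarily rough outcome regression. However, their application fits the rule at targets from 0.64 to 0.73, and using (1) at each target requires smoothness at each target. In a block of $n$ households, the expected outcome is a polynomial of degree at most $n$ in the treatment probability. Each OMAR gives one point on its graph, so $n+1$ smooth OMARs force the outcome regression to be smooth.

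This interpolation becomes unstable as $n$ grows. We ask how large blocks can be before it stops compensating for an unknown propensity score.

### 1.2 Prior Works & Our Contribution

The closest result is (1). Later regret bounds under partial interference include those of Zhang and Imai (2023), for welfare maximization, and Dal Torrione et al. (2026), for a population-level target with a known propensity score. Both assume bounded cluster sizes.

Robins and Ritov (1997) showed that uniform consistency can fail when the propensity score and outcome regression are both unrestricted. Jin and Syrgkanis (2025) showed that the product of nuisance errors is unavoidable for average treatment effects with black-box nuisance estimates. For conditional effects, Kennedy et al. (2024) and Liu and Neykov (2026) obtain minimax rates under assumed nuisance smoothness. In our problem, all smoothness must come from the decision rules. We know of no earlier lower bound for this setting.

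Under Assumptions (B1)–(B3) below, we find three things:

1. The number of targets needed for consistency at a fixed block size.
2. The exact minimax exponent for an interval of targets when $n\log n$ is of order $\log N$.
3. The minimax risk up to constants for larger blocks, up to a small power of $N$.

Our smoothness class is smaller than that of Park et al., so our upper bounds do not replace (1) on their whole model.

Several tools are borrowed. Mixtures of correlated nuisance perturbations follow Robins and Ritov (1997) and Robins et al. (2009). Obtaining moment-matched priors by duality follows Lepski et al. (1999). Shen et al. (2020) and Aronow and Lopatto (2026) use moment matching under random designs for variance estimation. Undersmoothing before averaging is a standard device (Newey and Robins, 2018). Lemma B.5 uses the idea behind Bohr's inequality for functions with a spectral gap, and resembles the moment comparisons of Wu and Yang (2020).

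## 2 Setup

### 2.1 Review: Notation and the Minimal Allocation Rule

We observe $N$ independent copies of $(X,A,Y)$. Here $X\in[0,1]^d$ holds the block's covariates, and $A,Y\in\{0,1\}^n$ hold household treatments and outcomes. The dimension $d$ is fixed, while $n$ may depend on $N$. Outcomes within a block may be dependent.

Let $S$ be the number treated and $\bar Y$ the mean outcome. For $s=0,\dots,n$, put

$$e_s(x)=P(S=s\mid X=x),\qquad \mu_s(x)=E(\bar Y\mid S=s,X=x).$$

Let $b_s(\alpha)=\binom ns\alpha^s(1-\alpha)^{n-s}$, and write $Bv(\alpha)=\sum_s b_s(\alpha)v_s$ for $v\in\mathbb R^{n+1}$. Under the causal assumptions of Park et al., treating households independently with probability $\alpha$ gives the expected outcome

$$\tau(\alpha,x)=\sum_s b_s(\alpha)\mu_s(x).$$

The OMAR at target $t$ is $\theta_t(x)=\inf\{\alpha\in[0,1]:\tau(\alpha,x)\ge t\}$, with $\inf\emptyset=1$. By their Section B.2, a rule $\theta$ with values in $[0,1]$ has excess risk

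$$\mathcal E(\theta)=E\int_{\theta_T(X)}^{\theta(X)}\{\tau(\alpha,X)-T\}\,d\alpha\in[0,1].$$

Let $\ell=\lceil\beta\rceil-1$ and $\beta_1=\min(\beta,1)$. We write $|f|_\beta\le L$ if the partial derivatives of $f$ of orders $1,\dots,\ell$ are bounded by $L$ and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

### 2.2 Assumptions

Fix $\beta,L>0$, $\Lambda>1$, $\eta\in(0,1/4]$, $T\in(0,1)$ and $0<\Delta\le\min(T,1-T)/5$. Let $\mathbb I=[T-\Delta,T+\Delta]$, and let $\mathbb T\subseteq\mathbb I$ be a set of targets containing $T$.

**(B1) Overlap:** The density of $X$ and every $(n+1)e_s(x)$ lie in $[1/\Lambda,\Lambda]$.

**(B2) Monotonic Response:** $\mu_0(x)\le\dots\le\mu_n(x)$ for all $x$.

**(B3) Smooth Interior Rules:** For every $t\in\mathbb T$, we have $\eta\le\theta_t\le1-\eta$ and $|\theta_t|_\beta\le L$.

These imply that $\tau(\cdot,x)$ is strictly increasing and that $\tau(\theta_t(x),x)=t$ for $t\in\mathbb T$. No smoothness is assumed for $e$ or $\mu$.

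Positive constants $c,C$ may change between appearances. Unless stated otherwise, they depend only on $d$ and the fixed parameters above.

### 2.3 Problem Statement

Define

$$\mathcal R(N,n,\mathbb T)=\inf_{\hat\theta}\sup_P E_P\,\mathcal E(\hat\theta),$$

where $P$ ranges over the laws satisfying (B1)–(B3). Let $\mathcal R^{\rm kn}$ be the same quantity when the estimator is also given $e$. The loss always concerns the single target $T$. The other targets enter only through (B3).

## 3 Estimation Without Nuisance Models

### 3.1 From Smooth Rules to a Smooth Outcome Regression

When $\mathbb T=\mathbb I$, write $I(x)=[\theta_{T-\Delta}(x),\theta_{T+\Delta}(x)]$.

**Lemma 3.1 (Transfer Lemma).** *Assume (B2) and (B3).*

*(a) If $|\mathbb T|\ge n+1$, then $|\mu_s|_\beta$ is bounded by a constant that also depends on $n$ and $\mathbb T$.*

*For the remaining parts, let $\mathbb T=\mathbb I$ and let $Q\subseteq[0,1]^d$ be a cube of side $h$.*

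*(b) The interval $I(x)$ has length at least $c/\sqrt n$. For $\alpha\in I(x)$, we have $|\tau(\alpha,x')-\tau(\alpha,x)|\le C\sqrt n\,\|x-x'\|^{\beta_1}$.*

*(c) If $\alpha\in I(x)$ for all $x\in Q$, then on $Q$ the function $\tau(\alpha,\cdot)$ is within $Cn^Ch^\beta$ of a polynomial of degree at most $\ell$.*

*(d) If $\sqrt n\,h^{\beta_1}\le c$, then on $Q$ each $\mu_s$ is within $(C\sqrt n)^nh^\beta$ of such a polynomial.*

The gap between (c) and (d) drives our results. The individual $\mu_s$ can oscillate much faster than $\tau$, and an unknown propensity score can oscillate with them.

### 3.2 Three Allocation Rules

A *fit of degree $r$ at scale $g$* is the least squares polynomial of degree at most $r$ on each dyadic cube of side $g$. Let $h\asymp N^{-1/(2\beta+d)}$ be dyadic. Ties are broken by taking the smallest value, and undefined estimates are set to $1/2$.

**Rule I (indirect).** Let $\hat\mu_s$ be the degree-$\ell$ fit of $\bar Y$ at scale $h$ among blocks with $S=s$. Minimize $|\sum_sb_s(\alpha)\hat\mu_s(x)-T|$ over $\alpha\in[\eta,1-\eta]$.

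**Rule II (two scales).** Let $p=\Lambda^{-2}/(n+1)$. Compute $\hat\mu_s$ at the finer scale $g$ given by $Ng^d\asymp p^{-2}\log^2N$. For $r\in\{0,\ell\}$, let $\hat\tau_r(\alpha,\cdot)$ be the $L_2(dx)$ projection of $\sum_sb_s(\alpha)\hat\mu_s$ onto piecewise polynomials of degree at most $r$ at scale $h$. Set

$$\hat\theta(x)=\arg\min\big\{|\hat\tau_\ell(\alpha,x)-T|:\ \alpha\in[\eta,1-\eta],\ |\hat\tau_0(\alpha,x)-T|\le\Delta/2\big\}.\tag{2}$$

**Rule III (histogram).** Use cubes of side $h_1\asymp N^{-1/(2\beta_1+d)}$. In each cube, let $\hat\mu_s$ be the mean of $\bar Y$ among blocks with $S=s$. Assign to the cube the minimizer of $u\mapsto\int_\eta^u(B\hat\mu-T)$ over $[\eta,1-\eta]$.

### 3.3 Theoretical Properties

**Theorem 3.1 (Number of targets).** *Fix $n$ and $\mathbb T$, and allow constants to depend on them. In the model (B1)–(B3):*

*(a) If $|\mathbb T|\ge n+1$, then $\mathcal R(N,n,\mathbb T)\asymp N^{-2\beta/(2\beta+d)}$, and Rule I attains this rate.*

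*(b) If $|\mathbb T|\le n$, then $\inf_N\mathcal R(N,n,\mathbb T)>0$.*

Our main result gives the block size at which the advantage of many targets disappears.

**Theorem 3.2 (Critical block size).** *In the model (B1)–(B3) with $\mathbb T=\mathbb I$, suppose $n\log n/\log N\to\kappa\in[0,\infty)$. Then*

$$\mathcal R(N,n,\mathbb I)=N^{-\min\left\{\frac{2\beta}{2\beta+d},\ \left(\frac{2\beta}{d}-\kappa\right)_+\right\}+o(1)},\qquad \mathcal R^{\rm kn}(N,n,\mathbb I)=N^{-\frac{2\beta}{2\beta+d}+o(1)}.$$

*Rule II attains the first rate. The lower bounds hold even if household outcomes are independent given $(X,A)$.*

Knowing the propensity score therefore improves the exponent exactly when $\kappa>4\beta^2/\{d(2\beta+d)\}$. Without it, a polynomial rate is possible exactly when $\kappa<2\beta/d$. The first term of (1) is attainable on its own, up to a factor $N^{o(1)}$, exactly when $\kappa\le2\beta/d-\beta/(2\beta+d)$.

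For larger blocks we obtain the risk up to constants.

**Theorem 3.3 (Large blocks).** *Consider the model (B1)–(B3) with $\mathbb T=\mathbb I$, and let $c_1=\beta_1/\{4(2\beta_1+d)\}$. There is a constant $C_1$ such that, for large $N$ and uniformly over $C_1\log N/\log\log N\le n\le N^{c_1}$,*

$$\mathcal R(N,n,\mathbb I)\asymp\frac{\log\log N}{\sqrt n\,\log N},\qquad\text{whereas}\qquad\mathcal R^{\rm kn}(N,n,\mathbb I)\le N^{-c_1}.$$

*Rule III attains the first rate.*

## 4 Discussion

Under (B1)–(B3), the need for nuisance information depends on the number of targets and on the block size. With a fixed block size and enough targets, an indirect rule is minimax optimal. With large blocks, even an interval of targets gives only a logarithmic gain over $n^{-1/2}$.

The results have four limitations:

- We assume equal block sizes and interior Hölder rules. The thresholds are asymptotic and do not classify the Senegal data.
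- For growing $n$, (B1) requires all treated counts to be comparably likely. The upper bounds of Theorem 3.2 use only $p=N^{-o(1)}$, so they extend to $e_s\ge c^n$. Our proof of Theorem 3.3 uses (B1) in full.
- The lower bounds in Theorems 3.1(b) and 3.3 use perfectly dependent outcomes within a block. We do not prove them for independent outcomes.
- Between the threshold $\kappa=2\beta/d$ and the range of Theorem 3.3, we determine only the exponent.

# Supplementary Material

Section A collects elementary bounds and constructions. Section B contains the proofs.

## A Details of the Main Paper

### A.1 Elementary Bounds

Differentiating gives

$$(Bv)'=\sum_{s=1}^n(v_s-v_{s-1})D_s,\qquad D_s=n\tbinom{n-1}{s-1}\alpha^{s-1}(1-\alpha)^{n-s}=sb_s+(n-s+1)b_{s-1}.\tag{3}$$

On $[\eta,1-\eta]$ we have $\max_sb_s\le C/\sqrt n$. For nondecreasing $v\in[0,1]^{n+1}$, it follows that on this interval

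$$\eta^n(v_n-v_0)\le(Bv)'\le C\sqrt n.\tag{4}$$

If also $v_n>v_0$, $Bv(\theta)=T$ and $\theta,u\in[\eta,1-\eta]$, a change of variables gives

$$\frac{\{Bv(u)-T\}^2}{C\sqrt n}\le\int_\theta^u(Bv-T)\le\frac{\{Bv(u)-T\}^2}{\eta^n(v_n-v_0)}.\tag{5}$$

We also use Markov's polynomial inequality: if $P$ has degree at most $n$, then $\sup_I|P'|\le2n^2|I|^{-1}\sup_I|P|$ for every interval $I$.

### A.2 Laws Used in the Lower Bounds

In every construction, $X$ is uniform and $A$ is uniform given $(X,S)$. The potential outcome of household $j$ under treatment vector $\mathbf a$ is $1\{\upsilon_j\le\mu_{|\mathbf a|}(X)\}$, where the $\upsilon_j$ are uniform on $[0,1]$ and independent of $(X,A)$. They are either all equal (*shared outcomes*) or independent. Consistency, ignorability and stratified interference hold in both cases.

Fix a smooth $\varphi\ge0$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\varphi(y-k)=1$. For a mesh $g\le1$, put

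$$\varphi_k(x)=\varphi(x/g-k),\qquad\mathcal K(x)=\lfloor x/g\rfloor+\{0,1\}^d.$$

Then $\varphi_k(x)=0$ unless $k\in\mathcal K(x)$.

**The basic pair of priors.** Take $v,\delta,\sigma\in\mathbb R^{n+1}$ with $\sum_s\sigma_s=0$ and $\|\sigma\|_\infty\le1-1/\Lambda$. For independent random signs $\chi_k$, let

$$U(x)=\sum_k\varphi_k(x)\chi_k,\qquad U'(x)=2^{-d}\sum_{k\in\mathcal K(x)}\chi_k.$$

Using shared outcomes, define

$$\begin{aligned}\text{Prior 0:}&\quad\mu_s=v_s+U\delta_s,&&e_s=(1+\sigma_sU')/(n+1);\\ \text{Prior 1:}&\quad\mu_s=v_s+2^{-d}\sigma_s\delta_s,&&e_s=1/(n+1).\end{aligned}\tag{6}$$

Both satisfy (B1). Since $EU=EU'=0$ and $EUU'=2^{-d}$, the prior means of $e_s$ and $e_s\mu_s$ agree at every $x$. A single block therefore has the same mixture law under both priors.

**A steep baseline.** Let

$$\mu^\circ_s=T+4\Delta\,\mathrm{sign}(s-n/2),\qquad I_n=[1/2-2/\sqrt n,\ 1/2+2/\sqrt n].$$

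Take $n$ large. By Hoeffding's inequality, $B\mu^\circ$ is below $T-3\Delta$ at the left end of $I_n$ and above $T+3\Delta$ at the right end. By (3) and Stirling's formula, $(B\mu^\circ)'\ge c\sqrt n$ on $I_n$.

## B Proof of Lemmas and Theorems

### B.1 Useful Lemmas

**Lemma B.1 (Weights).** *Consider a fit of degree $r\le\ell$ at scale $g$, using either all blocks or those with $S=s$. Suppose the covariates of the blocks used have a subprobability density in $[p,\Lambda]$. Outside an event of probability $Cg^{-d}\exp(-cp^2Ng^d)$, each cube contains at most $2\Lambda Ng^d$ of these blocks, and the fit is a linear smoother that reproduces polynomials of degree at most $r$. Its weights $l_i(x)$ vanish unless $X_i$ and $x$ share a cube, and $|l_i(x)|\le C/(pNg^d)$.*

**Lemma B.2 (Testing).** *Take two priors on the model with $X$ uniform. Under each, suppose independent variables are attached to the points of $\mathbb Z^d$, and the law of $(A,Y)$ at $x$ depends only on $x$ and the variables in $\mathcal K(x)$. Assume:*

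*(i) For any $J$ or fewer covariate values, the two mixture laws of the corresponding responses are within $\varrho$ in total variation, where $N\varrho+N\{N(4Jg)^d\}^J\le1/2$.*

*(ii) For some $\alpha_0\in[\eta,1-\eta]$ and $\lambda>0$, we have $\tau(\alpha_0,\cdot)\le T-\lambda$ under Prior 0 and $\tau(\alpha_0,\cdot)\ge T+\lambda$ under Prior 1.*

*Then $\mathcal R\ge c\lambda^2/\sqrt n$.*

**Lemma B.3 (Membership).** *There is a constant $C_0$ for which the following holds for large $n$. Let $\mu(x)=v+\sum_k\varphi_k(x)W_k$ be nondecreasing in $s$. Suppose $v-\mu^\circ$ is nondecreasing, $\|v-\mu^\circ\|_\infty\le\Delta/2$, $\|W_k\|_\infty\le\Delta/2$, and*

$$\sup_k\sup_{I_n}|BW_k|\le\epsilon\le n^{-C_0}g^\beta.$$

*Then $\mu$ takes values in $[0,1]$ and satisfies (B3) with $\mathbb T=\mathbb I$.*

For the next lemma, fix $J\ge1$. Put $\iota=(0,1,\dots,1)$ and $H=[1-n^{-2},1+n^{-2}]^n$, and let

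$$\mathcal V=\{W\in\mathbb R^{n+1}:\ W_s=(-1)^sP(s),\ \deg P\le J,\ P(0)=0,\ \|W\|_\infty\le1\}.$$

For $w=(w_1,\dots,w_n)$, let $\mathcal G$ be the space of functions $G(w,W)=\sum_{|\gamma|\le J}w^\gamma G_\gamma(W)$. Here $G_\gamma$ is a polynomial of degree at most $2J$ in those coordinates $W_s$ for which $\gamma_s>0$.

**Lemma B.4 (Matching).** *For large $n$, there are $\zeta\in[n^{-C_J},1]$ and laws $\pi_0,\pi_1$ on $H\times\mathcal V$ such that*

$$E_{\pi_0}G(w,W)=E_{\pi_1}G(w,W+\zeta\iota)\quad\text{for all }G\in\mathcal G.$$

*The constant $C_J$ depends only on $J$.*

**Lemma B.5 (Stability).** *Fix $c_0>0$, and allow constants to depend on it. Let $v,\tilde v\in[0,1]^{n+1}$ be nondecreasing. Suppose $|Bv-B\tilde v|\le m^{-m}$ on an interval $I\subseteq[\eta,1-\eta]$ of length at least $c_0/\sqrt n$, where $m\ge C$ is an integer. Then every $\alpha\in[\eta,1-\eta]$ within $2m^{1/4}/\sqrt n$ of $I$ satisfies*

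$$\sum_sb_s(\alpha)|v_s-\tilde v_s|\le C\,\frac{(Bv)'(\alpha)+(B\tilde v)'(\alpha)}{\sqrt{nm}}+Cm2^{-m}.$$

### B.2 Proof of Lemma 3.1

(a) Choose $t_0<\dots<t_n$ in $\mathbb T$. Lagrange interpolation gives

$$\tau(\alpha,x)=\sum_it_i\prod_{j\ne i}\frac{\alpha-\theta_{t_j}(x)}{\theta_{t_i}(x)-\theta_{t_j}(x)}.$$

By (4), the denominators are bounded away from zero. The coefficients of this polynomial in $\alpha$ are therefore $\beta$-Hölder in $x$. Each $\mu_s$ is a fixed linear combination of them.

(b) The length bound follows from (4). If $\alpha=\theta_t(x)$, then $\tau(\alpha,x)=t=\tau(\theta_t(x'),x')$. Now apply (4) and $|\theta_t(x)-\theta_t(x')|\le C\|x-x'\|^{\beta_1}$.

(c) By (a), $\tau$ has $\ell$ continuous derivatives in $x$. For $|\gamma|\le\ell$, put $H_{\gamma,t}(x)=(\partial_x^\gamma\tau)(\theta_t(x),x)$, so that $H_{0,t}=t$. For $\gamma\ne0$, differentiate the identity $\tau(\theta_t(x),x)=t$. This expresses $-H_{\gamma,t}$ as a sum of boundedly many terms

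$$(\partial_\alpha^i\partial_x^{\gamma'}\tau)(\theta_t(x),x)\prod_{j=1}^i\partial^{\gamma_j}\theta_t(x),\qquad1\le i\le\ell,\quad|\gamma'|<|\gamma|,\quad1\le|\gamma_j|\le\ell.\tag{7}$$

As $t$ varies, $\theta_t(x)$ covers $I(x)$. A bound on $H_{\gamma,t}(x)$ for all $t$ thus bounds the polynomial $\partial_x^\gamma\tau(\cdot,x)$ on $I(x)$. Markov's inequality then bounds its derivatives in $\alpha$. Induction on $|\gamma|$ yields

$$|\partial_\alpha^i\partial_x^\gamma\tau(\alpha,x)|\le Cn^C\qquad(\alpha\in I(x),\ i\le\ell+1,\ |\gamma|\le\ell).$$

Hence the first factor in (7) is $Cn^C$-Lipschitz in $x$, and $H_{\gamma,t}$ is $(\beta-\ell)$-Hölder with constant $Cn^C$. For $\alpha=\theta_t(x)\in I(x')$ and $|\gamma|=\ell$,

$$\begin{aligned}|\partial_x^\gamma\tau(\alpha,x)-\partial_x^\gamma\tau(\alpha,x')|&\le|H_{\gamma,t}(x)-H_{\gamma,t}(x')|+Cn^C|\theta_t(x)-\theta_t(x')|\\&\le Cn^C\|x-x'\|^{\beta-\ell}.\end{aligned}$$

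Taylor's theorem gives (c).

(d) By (b) and (B3), $\bigcap_{x\in Q}I(x)$ contains $n+1$ equally spaced points $\alpha_i$ with spacing $cn^{-3/2}$. Interpolate $\tau(\cdot,x)$ at these points.

Writing $\alpha-\alpha_j=(1-\alpha_j)\alpha-\alpha_j(1-\alpha)$ shows that $\prod_{j\ne i}(\alpha-\alpha_j)$ has coefficients in $[-1,1]$ in the basis $(b_s)$. Thus $\mu_s(x)=\sum_ia_{si}\tau(\alpha_i,x)$, where the $a_{si}$ do not depend on $x$ and

$$\sum_i|a_{si}|\le\sum_i\frac{(n^{3/2}/c)^n}{i!\,(n-i)!}\le(C\sqrt n)^n.$$

Apply (c) at each $\alpha_i$. ∎

### B.3 Proof of Lemmas B.1–B.3

**Lemma B.1.** Let $\phi$ be an orthonormal polynomial basis on the unit cube that includes the constant function, transported to a cube $Q$. Let $\hat\Sigma=(Ng^d)^{-1}\sum\phi(X_i)\phi(X_i)^\top$, summed over the blocks used in $Q$. Its mean has eigenvalues in $[p,\Lambda]$.

By Bernstein's inequality, an entry deviates from its mean by more than $cp$ with probability at most $2\exp(-c'p^2Ng^d)$. If no entry does so in any cube, the eigenvalues of every $\hat\Sigma$ lie in $[p/2,2\Lambda]$. The entry for the constant function bounds the count. The remaining claims follow from $l_i(x)=(Ng^d)^{-1}\phi(x)^\top\hat\Sigma^{-1}\phi(X_i)$. ∎

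**Lemma B.2.** Condition on the covariates, and join two blocks if their sets $\mathcal K$ intersect. Under either mixture, distinct connected components are independent. If every component has at most $J$ blocks, the two conditional laws are within $N\varrho$.

Otherwise some block has $J$ others within sup-distance $2Jg$. This has probability at most $N\{N(4Jg)^d\}^J$. The two sample laws are therefore within $1/2$ in total variation.

Let $Z$ be the volume of $\{x:\hat\theta(x)\le\alpha_0\}$. By (5), $\mathcal E(\hat\theta)\ge cZ\lambda^2/\sqrt n$ under Prior 0, and $\mathcal E(\hat\theta)\ge c(1-Z)\lambda^2/\sqrt n$ under Prior 1. The claim follows from $E_0Z+E_1(1-Z)\ge1/2$. ∎

**Lemma B.3.** We have $|\mu_s-\mu_s^\circ|\le\Delta$. Hence $\mu_s\in[0,1]$, and $\theta_t$ lies in the interior of $I_n\subseteq[\eta,1-\eta]$ for every $t\in\mathbb I$.

Put $y=x/g$. By Markov's inequality on $I_n$, the derivatives in $(\alpha,y)$ of $\sum_k\varphi(y-k)BW_k(\alpha)$ up to order $\ell+1$ are at most $n^C\epsilon$. Those of $Bv$ are at most $n^C$. Since $(Bv)'\ge c\sqrt n$, we have $\partial_\alpha\tau\ge1$ on $I_n$ if $C_0$ is large.

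By the implicit function theorem, $\theta_t(gy)$ is smooth in $y$. Each derivative of order $1,\dots,\ell+1$ is a sum of boundedly many products of derivatives of $\tau$, divided by powers of $\partial_\alpha\tau$. Every product has a factor differentiated in $y$, so these derivatives are at most $n^C\epsilon$. The oscillation of $\theta_t$ is at most $2\epsilon$. Rescaling gives $|\theta_t|_\beta\le n^C\epsilon g^{-\beta}\le L$ for large $C_0$. ∎

### B.4 Proof of Lemma B.4

Suppose $G\in\mathcal G$ and $|G|\le1$ on $H\times\mathcal V$. By Markov's inequality, its derivatives in $w$ are at most $(Jn)^{2J}$ there. Taylor expansion in $w$ has at most $(n+1)^J$ terms, so $|G_\gamma|\le n^{C_J}$ on $\mathcal V$.

Prescribe any values of size at most $(Jn^J)^{-1}$ at $J$ or fewer indices in $\{1,\dots,n\}$. Lagrange interpolation, with the extra node 0, extends them to an element of $\mathcal V$. Each $G_\gamma$ involves at most $J$ coordinates, so it is bounded by $n^{C_J}$ on a full cube of half-side $(Jn^J)^{-1}$ about the origin.

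Markov's inequality now bounds the coefficients of $G_\gamma$ by $n^{C_J}$, after enlarging $C_J$. We can therefore choose $\zeta=n^{-C_J}$, with a still larger constant not depending on $G$, so that

$$|G(w,W+\zeta\iota)-G(w,W)|\le1\quad\text{on }H\times\mathcal V.\tag{8}$$

As $\pi$ varies, the functionals $G\mapsto E_\pi G(w,W)$ form a compact convex set in the dual of the finite-dimensional space $\mathcal G$. So do the functionals $G\mapsto E_\pi G(w,W+\zeta\iota)$. If these sets were disjoint, some $G$ would satisfy

$$\min_{H\times\mathcal V}G(w,W+\zeta\iota)>\max_{H\times\mathcal V}G(w,W).$$

If $G$ is nonconstant on $H\times\mathcal V$, normalize its minimum and maximum there to $-1$ and $1$. Then (8) fails at a minimizer. If $G$ is constant there, subtract the constant and multiply by a large number, which again contradicts (8). Hence the two sets intersect. ∎

### B.5 Proof of Lemma B.5

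Write $b_s=b_s(\alpha)$ and $f_s=b_s(v_s-\tilde v_s)$, extended by zero to $\mathbb Z$. Put $\|\nabla f\|_1=\sum_{s\in\mathbb Z}|f_s-f_{s-1}|$.

*Step 1: the low frequencies of $f$ are small.* Let $F(z)=\sum_sf_se^{z(s-n\alpha)/\sqrt n}$. Hoeffding's lemma gives $|F(z)|\le e^{|z|^2/8}$ on $\mathbb C$. For real $z$, exponential tilting gives

$$|F(z)|\le e^{z^2/8}\,|B(v-\tilde v)(\alpha_z)|,\qquad\operatorname{logit}\alpha_z=\operatorname{logit}\alpha+z/\sqrt n.$$

Set $r=\sqrt m/9$. For large $m$, it follows that $|F|\le e^{r^2/8}m^{-m}$ on a real interval of length $4c_0$ inside $[-r,r]$.

Let $P$ interpolate $F$ at $m$ equally spaced points spanning that interval. For $|z|\le r$, Lagrange's formula gives $|P(z)|\le m^{-m}(C\sqrt m)^m$. Hermite's remainder formula on the circle of radius $\sqrt m$ gives

$$|F(z)-P(z)|\le\tfrac98\,e^{m/8}\Big(\frac{2r}{\sqrt m-r}\Big)^m=\tfrac98\,e^{m/8}4^{-m}.$$

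Thus $|F(z)|\le2^{-m}$ for $|z|\le r$.

*Step 2: the variation of $f$ is small.* We claim that

$$\big\|\nabla\{b\,(v-Bv(\alpha))\}\big\|_1\le4(Bv)'(\alpha)/(n+1).$$

The left side is a seminorm in $v$ that vanishes on constants, and the right side is linear. So it suffices to take $v_s=1\{s\ge t\}$.

Let $s_*$ be a mode of $b$, and suppose $t>s_*$. The left side is at most $2b_t+2b_{s_*}\sum_{s\ge t}b_s$. Log-concavity gives $b_{s_*}b_{t+j}\le b_tb_{s_*+j}$ for $j\ge0$. The left side is therefore at most $4b_t=4\min(b_{t-1},b_t)$, and (3) gives the claim. The case $t\le s_*$ is symmetric.

Apply the claim to $v$ and $\tilde v$. Since $|F(0)|\le2^{-m}$ and $\|\nabla b\|_1\le C/\sqrt n$,

$$\|\nabla f\|_1\le4\{(Bv)'(\alpha)+(B\tilde v)'(\alpha)\}/n+C2^{-m}/\sqrt n.\tag{9}$$

*Step 3: combining the bounds.* Let $\bar f(y)=f_{\lfloor y\rfloor}$ and $\omega=r/\sqrt n$. Let $K$ be the probability density proportional to $\{\sin(y/4)/y\}^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Put $K_\omega(y)=\omega K(\omega y)$. Then

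$$\|\bar f-\bar f*K_\omega\|_1\le C\|\nabla f\|_1/\omega,\qquad\|\bar f*K_\omega\|_\infty\le\omega2^{-m},$$

where the second bound follows from Step 1 and Fourier inversion.

Hence the indices with $|s-n\alpha|\le\sqrt{nm}$ contribute at most $C\sqrt{n/m}\,\|\nabla f\|_1+Cm2^{-m}$ to $\sum_s|f_s|$. By Hoeffding's inequality, the other indices contribute at most $2e^{-2m}$. Substituting (9) completes the proof. ∎

### B.6 Proof of Theorem 3.1

**Upper bound in (a).** On the event of Lemma B.1, Lemma 3.1(a) shows that $\hat\mu_s(x)$ has conditional bias $O(h^\beta)$. Its conditional variance is $O\{1/(Nh^d)\}$. Rule I satisfies

$$|\tau(\hat\theta(x),x)-T|\le2\max_s|\hat\mu_s(x)-\mu_s(x)|.$$

Since $\mu_n-\mu_0\ge t_n-t_0$, (5) gives the rate. The exceptional event has probability $o(1/N)$.

**Lower bound in (a).** Take $e_s=1/(n+1)$ and shared outcomes. Let $\mu_s=v_s+f$, where

$$v_s=T+8\Delta(s/n-1/2),\qquad f=ch^\beta\sum_Q\chi_Q\psi_Q.$$

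Here the $\chi_Q$ are signs, and the $\psi_Q$ are rescaled copies of a smooth bump supported inside the cubes of side $h$.

Then $\theta_t=1/2+(t-T-f)/(8\Delta)$. For small $c$, (B1)–(B3) hold with $\mathbb T=\mathbb I$, and $\mathcal E(\theta)=4\Delta\|\theta-\theta_T\|_2^2$.

Flipping one sign changes $\theta_T$ by order $h^{2\beta+d}$ in squared norm. The corresponding sample laws have Kullback–Leibler divergence $O(Nh^{2\beta+d})=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives, for every $n$ and $\mathbb T$,

$$\mathcal R\ge\mathcal R^{\rm kn}\ge cN^{-2\beta/(2\beta+d)}.\tag{10}$$

With independent outcomes, the divergence is multiplied by $n$. The same argument then gives (10) with $nN$ in place of $N$.

**Part (b).** Keep this $v$, and put $\alpha_t=1/2+(t-T)/(8\Delta)$. Since $|\mathbb T|\le n$, there is $\delta\ne0$ with $\|\delta\|_\infty\le\Delta/n$ and

$$B\delta(\alpha)\propto\prod_{t\in\mathbb T}(\alpha-\alpha_t).$$

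Let $\sigma_s=c\,b_s(1/2)\delta_s$ for small $c$. Then $\sum_s\sigma_s=cB\delta(1/2)=0$, because $T\in\mathbb T$.

Use the pair (6). Under both priors, $\mu$ takes values in $[0,1]$ and has increments of at least $6\Delta/n$. Under Prior 0, $\theta_t\equiv\alpha_t$ for $t\in\mathbb T$. Under Prior 1, each $\theta_t$ is a constant in $[1/4,3/4]$. Both priors thus lie in the model for every mesh $g$.

Under Prior 0, $\tau(1/2,x)=T$ and $\partial_\alpha\tau\ge6\Delta$. Under Prior 1,

$$\tau(1/2,x)=T+2^{-d}c\sum_sb_s(1/2)^2\delta_s^2>T.$$

Condition (ii) of Lemma B.2 therefore holds for some $\alpha_0$ slightly below $1/2$, with $\lambda$ independent of $N$ and $g$. Condition (i) holds with $J=1$, $\varrho=0$ and $g$ small enough. ∎

### B.7 Proof of Theorem 3.2

The hypothesis gives $n=o(\log N)$. Hence $C^n=N^{o(1)}$ and $(C\sqrt n)^n=N^{\kappa/2+o(1)}$.

**Upper bound with unknown propensity score.** Since $\mathcal E\le1$, we may assume $\kappa<2\beta/d$. The event of Lemma B.1 holds for every $s$ at the fine scale, except with probability $o(1/N)$. Condition on the $(X_i,S_i)$ in this event. By Lemma 3.1(d), the bias of $\hat\mu_s$ is at most

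$$Cp^{-1}(C\sqrt n)^ng^\beta=N^{\kappa/2-\beta/d+o(1)}.$$

Let $\Pi_r$ be the projection in Rule II, which is bounded in sup norm. On a coarse cube, expand $\Pi_r\hat\mu_s$ in the basis $\phi$. Each coefficient is a weighted sum of at most $2\Lambda Nh^d$ outcomes, with weights at most $C/(pNh^d)$. By Hoeffding's inequality and a union bound, with probability $1-o(1/N)$,

$$\sup_{\alpha,x,r}|\hat\tau_r-\Pi_r\tau|\le\xi:=N^{o(1)}\big(N^{\kappa/2-\beta/d}+N^{-\beta/(2\beta+d)}\big)=o(1).\tag{11}$$

Fix $x$ in a coarse cube $Q$. By Lemma 3.1(b), $\theta_T(x)$ is feasible in (2).

Conversely, let $\alpha$ be feasible. The average $\Pi_0\tau(\alpha,\cdot)$ is within $\Delta/2+\xi$ of $T$. By continuity, $\tau(\alpha,\cdot)$ equals this average somewhere in the closure of $Q$. Lemma 3.1(b) then gives $\alpha\in I(x')$ for all $x'\in Q$. By Lemma 3.1(c) and polynomial reproduction,

$$|\hat\tau_\ell(\alpha,x)-\tau(\alpha,x)|\le\xi':=\xi+Cn^Ch^\beta.$$

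Thus $|\tau(\hat\theta(x),x)-T|\le2\xi'$. Since $\mu_n-\mu_0\ge2\Delta$, (5) gives $\mathcal E(\hat\theta)\le C^n\xi'^2$, as required.

**Upper bound with known propensity score.** Let $\hat\tau_r(\alpha,\cdot)$ be the degree-$r$ fit at scale $h$ of $b_S(\alpha)\bar Y/e_S(X)$, using all blocks. Let $\Pi_r$ now denote this linear smoother. By Lemma B.1, it is bounded and reproduces polynomials, and $\Pi_0$ is an average.

Each variable $\bar Y1\{S=s\}/e_s(X)$ has conditional mean $\mu_s(X)$ and is at most $C/p$. Hoeffding's inequality gives (11) with $\xi=N^{-\beta/(2\beta+d)+o(1)}$, for every $\kappa$. The analysis of (2) is unchanged.

**Lower bounds.** The version of (10) for independent outcomes handles $\mathcal R^{\rm kn}$ and the case $\kappa=0$. It remains to prove $\mathcal R\ge N^{-(2\beta/d-\kappa)_+-o(1)}$ for $\kappa>0$. In this case $n\to\infty$. Fix $J$, and put $g=N^{-(1+2/J)/d}$.

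*Step 1: elements of $\mathcal V$ barely affect $\tau$ on $I_n$.* For $W\in\mathcal V$, Newton's formula gives $W_s=(-1)^s\sum_{j=1}^Jp_j\binom sj$ with $|p_j|\le2^j$. Hence

$$BW(\alpha)=\sum_{j=1}^Jp_j\binom nj(-\alpha)^j(1-2\alpha)^{n-j}.$$

On $I_n$, its absolute value is at most

$$\epsilon_n:=J(2n)^J(4/\sqrt n)^{n-J}=N^{-\kappa/2+o(1)}.$$

*Step 2: the priors.* Set

$$a=\min\{N^{-1/J},\ n^{-C_0}g^\beta/\epsilon_n\},\qquad v^0_s=\mu^\circ_s+\frac{\Delta s}{4n}.$$

Under Prior $i\in\{0,1\}$, draw the pairs $(w_k,W_k)$ independently from the law $\pi_i$ of Lemma B.4. Put $\tilde W_k=W_k+i\zeta\iota$. Use independent outcomes, with

$$\mu(x)=v^0+a\sum_k\varphi_k(x)\tilde W_k,\qquad e_s(x)=\frac1{n+1}\prod_{k\in\mathcal K(x)}w_{k,s}\ \ (s\ge1),\qquad e_0=1-\sum_{s\ge1}e_s.$$

Every $(n+1)e_s$ equals $1+O(1/n)$, which gives (B1). Since $a=o(1/n)$, (B2) holds. Lemma B.3, applied with $v=v^0+ia\zeta\iota$ and perturbations $aW_k$, gives (B3).

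*Step 3: small groups of blocks cannot distinguish the priors.* Consider at most $J$ blocks, with covariates $x_l$ and treated counts $s_l$. Given the treatments, divide their outcome likelihood by its value at $a=0$.

Since $v^0$ is bounded away from 0 and 1, this ratio is a product of at most $Jn$ factors $1+au$, where $|u|\le C$. For a household in block $l$, the term $u$ is a fixed multiple of $\sum_k\varphi_k(x_l)\tilde W_{k,s_l}$. The terms of degree above $2J$ in $a$ total at most $2(CJna)^{2J+1}\le N^{-2}$ in absolute value, for large $N$.

Multiply the remaining terms by $\prod_le_{s_l}(x_l)$. We claim that the result belongs to $\mathcal G$ as a function of any one pair $(w_k,\tilde W_k)$. Each $e_s$ is affine in $w_k$, so the degree in $w_k$ is at most $J$. Also $\tilde W_{k,0}=0$. For $s\ge1$, the coordinate $\tilde W_{k,s}$ occurs only if some block has $s_l=s$ and $k\in\mathcal K(x_l)$. In that case $w_{k,s}$ divides the whole expression. This proves the claim.

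By Lemma B.4, changing the prior one vertex at a time leaves the expectation of this expression unchanged. Condition (i) of Lemma B.2 therefore holds with $\varrho=N^{-2}$, because $N(Ng^d)^J=1/N$.

*Step 4: separation.* Choose $\alpha_0\in I_n$ with $Bv^0(\alpha_0)=T-a\zeta/2$. We have $B\iota(\alpha_0)=1-(1-\alpha_0)^n\to1$ and $\epsilon_n=o(\zeta)$. Condition (ii) thus holds with $\lambda=a\zeta/4$. Therefore

$$\mathcal R\ge\frac{ca^2\zeta^2}{\sqrt n}\ge N^{-(2\beta/d-\kappa)_+-C/J-o(1)},$$

where $C$ does not depend on $J$. Since $J$ was arbitrary, the proof is complete. ∎

### B.8 Proof of Theorem 3.3

Write $m_N=\log N/\log\log N$.

**Upper bound.** We have $h_1^{\beta_1}\asymp(Nh_1^d)^{-1/2}\asymp N^{-4c_1}$. Let $m=\lfloor c_1m_N\rfloor$, so that $m^m\le N^{c_1}$.

Fix a cube $Q$, and let $E_Q$ denote expectation given $X\in Q$. Define

$$\rho_s=\frac{e_s}{E_Qe_s}\in[\Lambda^{-2},\Lambda^2],\qquad\tilde\mu_s=E_Q(\rho_s\mu_s),\qquad\tilde\tau=B\tilde\mu,\qquad\bar\tau=E_Q\tau(\cdot,X).$$

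Then $\tilde\mu_s=E(\bar Y\mid S=s,X\in Q)$. By Chernoff's and Hoeffding's inequalities, with probability $1-O(1/N)$ we have, for all $s$ and $Q$,

$$|\hat\mu_s-\tilde\mu_s|\le C\{n\log N/(Nh_1^d)\}^{1/2}\le N^{-3c_1}.$$

Work on this event.

Let $\theta_Q$ solve $\bar\tau=T$. It lies between the infimum and supremum of $\theta_T$ on $Q$. Hence $|\theta_Q-\theta_T(x)|\le Ch_1^{\beta_1}\le n^{-1/2}$ on $Q$.

Put $\Gamma(u)=\int_{\theta_Q}^u(\bar\tau-T)$. Given $X\in Q$, the excess risk of Rule III is at most $\Gamma(\hat\theta)+Ch_1^{\beta_1}$. The definition of the rule gives

$$\int_{\theta_Q}^{\hat\theta}(\tilde\tau-T)\le N^{-3c_1}.\tag{12}$$

Assume $\hat\theta\ge\theta_Q$, the other case being symmetric. Let $u=\min(\hat\theta,\ \theta_Q+m^{1/4}/\sqrt n)$.

*The range $[\theta_Q,u]$.* By Lemma 3.1(b), Lemma B.5 applies to $\mu(x)$ and $\mu(x')$ for all $x,x'\in Q$, with $I=I(x)$. For independent draws $X,X'$ given $Q$, we have $\tilde\mu_s-E_Q\mu_s=E[\rho_s(X)\{\mu_s(X)-\mu_s(X')\}]$. Hence

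$$|\tilde\tau-\bar\tau|\le C\bar\tau'/\sqrt{nm}+Cm2^{-m}.$$

Integrating, and then using (5) and the arithmetic-geometric mean inequality,

$$\int_{\theta_Q}^u(\tilde\tau-T)\ge\Gamma(u)-\frac{C\{\bar\tau(u)-T\}}{\sqrt{nm}}-\frac C{m\sqrt n}\ge\frac{\Gamma(u)}2-\frac C{m\sqrt n}.\tag{13}$$

*The range $(u,\hat\theta]$.* For $\alpha$ in this range, let $Z\sim\mathrm{Bin}(n,\alpha)$ and $Z'\sim\mathrm{Bin}(n,\theta_T(x))$ be independent. Monotonicity gives $T=E\mu_{Z'}(x)\le\mu_s(x)+P(Z'>s)$. By Hoeffding's inequality,

$$\sum_sb_s(\alpha)\{T-\mu_s(x)\}_+\le P(Z'>Z)\le e^{-n(\alpha-\theta_Q)^2/4}.$$

Since $\tilde\tau-T=E_Q\sum_sb_s\rho_s(\mu_s-T)$, it follows that

$$\tilde\tau-T\ge\Lambda^{-2}(\bar\tau-T)-\Lambda^2e^{-n(\alpha-\theta_Q)^2/4}.$$

Therefore

$$\int_u^{\hat\theta}(\tilde\tau-T)\ge\Lambda^{-2}\{\Gamma(\hat\theta)-\Gamma(u)\}-Ce^{-\sqrt m/4}/\sqrt n.\tag{14}$$

Together, (12)–(14) give $\Gamma(\hat\theta)\le C/(m\sqrt n)+CN^{-3c_1}$. Since $n\le N^{c_1}$, this proves the upper bound.

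**Known propensity score.** In Rule III, replace $\hat\mu_s$ by the cube average of $\bar Y1\{S=s\}/e_s(X)$. With probability $1-O(1/N)$, these averages are all within $Cn\log N/(Nh_1^d)^{1/2}\le N^{-2c_1}$ of $E_Q\mu_s$. Then $\Gamma(\hat\theta)\le N^{-2c_1}$, so $\mathcal R^{\rm kn}\le N^{-c_1}$ for large $N$.

**Lower bound.** Let $m$ be the least odd integer above $C_2m_N$, with $C_2$ chosen below. Put $C_1=17C_2$, so that $n\ge16m$ for large $N$. Let

$$q=\lfloor\sqrt{n/m}/4\rfloor\ge1,\qquad s_0=\lfloor n/2\rfloor-(m+1)q/2.$$

For $j=0,\dots,m$, call $\{s_0+jq,\dots,s_0+(j+1)q-1\}$ the $j$th run. All runs lie in $\{1,\dots,n-1\}$. For an amplitude $a>0$, define

$$\delta_s=\frac{a\,(-1)^j\,2^{-m}\binom mj}{q\,b_s(1/2)}\quad\text{on the $j$th run},\qquad\delta_s=0\quad\text{elsewhere}.$$

*Step 1: the variation of $\delta$.* Stirling's formula gives

$$2^{-m}\tbinom mj\le Cm^{-1/2}e^{-(j-m/2)^2/m},\qquad b_s(1/2)\ge cn^{-1/2}e^{-4(s-n/2)^2/n}.$$

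On the $j$th run, $|s-n/2|\le q(|j-m/2|+1)$. Hence $|\delta_s|\le Ca\,e^{-(j-m/2)^2/(2m)}$ there.

On each run, $\delta$ has at most two monotone pieces. It follows that $\|\nabla\delta\|_1\le Ca\sqrt m$. Choose $a=c/\sqrt m$ so that $\|\nabla\delta\|_1\le\Delta/8$.

*Step 2: $B\delta$ is negligible and $B|\delta|$ is not.* For $\alpha\in I_n$, let $z=\operatorname{logit}\alpha$, so that $|z|\le C/\sqrt n$. We have $b_s(\alpha)/b_s(1/2)=\{4\alpha(1-\alpha)\}^{n/2}e^{z(s-n/2)}$. The binomial theorem gives

$$|B\delta(\alpha)|=aM|\sinh(zq/2)|^m,\qquad B|\delta|(\alpha)=aM\cosh(zq/2)^m,$$

where

$$M=\{4\alpha(1-\alpha)\}^{n/2}\,\frac1q\sum_{i=0}^{q-1}e^{z(s_0+i+mq/2-n/2)}\in[c,C].$$

Thus $|B\delta|\le(C/\sqrt m)^m=N^{-C_2/2+o(1)}$ and $B|\delta|\ge ca$ on $I_n$.

*Step 3: the priors.* Use (6) with $g=N^{-3/d}$ and

$$v_s=\mu_s^\circ+2\sum_{i=1}^s|\delta_i-\delta_{i-1}|,\qquad\sigma_s=(1-1/\Lambda)\,\mathrm{sign}(\delta_s).$$

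The number of runs is even, so $\sum_s\sigma_s=0$. Both priors satisfy (B2) by the choice of $v$.

Take $C_2>2(C_0+3\beta/d)$. Since $n\le N$, Lemma B.3 applies to Prior 0 with $W_k=\chi_k\delta$. It applies to Prior 1 with baseline $v+2^{-d}\sigma\delta$ and $W_k=0$.

Condition (i) of Lemma B.2 holds with $J=1$ and $\varrho=0$. Choose $\alpha_0\in I_n$ with $Bv(\alpha_0)=T-2c'a$, for a small constant $c'$. By Step 2, condition (ii) holds with $\lambda=c'a$. Hence

$$\mathcal R\ge\frac{ca^2}{\sqrt n}\ge\frac{c\log\log N}{\sqrt n\,\log N}.\qquad∎$$
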